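# Equal Share in Sequential Games of Any Size: Minimax Rates against Arbitrary Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who repeatedly plays an $n$-player zero-sum sequential game against anonymous opponents drawn from an unknown population. Ge, Wang, Li and Jin (2024) showed how to secure an equal share when each match reveals the opponents' complete plans. A match of poker or Mahjong reveals only one path through a huge tree. We prove that the size of this tree is irrelevant.

Suppose that each opponent uses a strategy from a class of size $e^{\ell}$, and that the population is an arbitrary mixture over this class, which an adaptive adversary moves by a total of $V$ over $T$ matches. If finished matches can be replayed, then for every fixed $n\ge3$ and $T\le e^{c\ell}$, the minimax shortfall from equal share is

$$\Theta\Big(\min\Big\{1,\ \big(\ell^2(1+V)/T\big)^{1/3}\Big\}\Big).$$

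There is no dependence on the number of states, the number of actions or the length of a match. In the same setting, no-regret learning and estimation of the population both need exponentially many matches in $\ell$. We also show that the learner can match the best $\alpha$ fraction of the population, for any $\alpha>0$, in a number of matches that is still quadratic in $\ell$. This extends to poker-like games in which folded hands are never shown. Our guarantees concern the number of matches, not computation.

## 1 Introduction

Agents for multiplayer poker (Brown and Sandholm, 2019), Mahjong (Li et al., 2020) and Diplomacy (Bakhtin et al., 2022) are judged by their results against a pool of human players. With three or more seats, playing an equilibrium guarantees nothing about those results. Ge et al. (2024) therefore proposed the objective of *equal share*, which in a symmetric zero-sum game means not losing on average. They proved that it is attainable when the opponents use a common, slowly changing strategy. They also observed that random matchmaking supplies such a strategy, namely the average strategy of the pool.

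Two obstacles separate this theory from the games that motivate it. First, its algorithms observe the opponents' normal-form actions. In a sequential game, such an action is a plan for every contingency, and it is never observed. Second, the average strategy of a pool is far more complex than the strategy of any member. If each member is described by $\ell$ bits, the average has exponentially many parameters in $\ell$. An anonymous opponent is seen for only one match, so there is also no individual to study and copy. We therefore ask:

> **How many matches does it take to secure an equal share in a large sequential game against an arbitrary population?**

An equal share only makes the learner an average player. The systems above were built to outperform nearly everyone, which raises a second question:

> **Can a learner provably reach the top of the population without exploring the game tree?**

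We answer the first question up to constant factors for each fixed number of players, and the second affirmatively. Let $\Pi$ be the class of individual strategies, with $\log|\Pi|\le\ell$, and let $V$ be the total drift of the population. For simplicity, assume in this summary that $\log T=O(\ell)$.

1. **Equal share in every game with replays.** One algorithm, which does not know $V$, has average shortfall $O((n^2\ell^2(1+V)/T)^{1/3})$ in every finite zero-sum game whose finished matches can be replayed (Theorem 1). No structure is assumed on the game, the class or the mixture.

2. **A matching lower bound.** For fixed $n$, this rate is optimal in $\ell$, $V$ and $T$ simultaneously, already for perfect-information games with three moves (Theorem 4). Against one fixed strategy in $\Pi$, the shortfall is only $O(\ell/T)$. A population is therefore provably harder than a single common opponent from the same class.

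3. **Reaching the top of the population.** The learner can come within $\varepsilon$ of the best $\alpha$ fraction of a fixed population in $O(n^2\ell^2/(\alpha^2\varepsilon^4))$ matches (Theorem 2).

4. **Cards that are never shown.** Suppose that moves are public and each player holds one of $d$ hands, dealt with arbitrary correlation. Then replays are unnecessary, and $O(n^2d^4\ell^2/(\alpha^4\varepsilon^6))$ matches suffice (Theorem 3). A polynomial dependence on $d$ is unavoidable.

The algorithm never estimates the population. It tracks information about an imaginary panel of players sampled from it. We show that whenever the learner loses, the match reveals something about this panel, and that the panel has little entropy to reveal.

### 1.1 Related work

**Equal share.** Feldman et al. (2010) studied imitation in two-player symmetric games. Ge et al. (2024) obtained the tight rate $(1+V)/T$ for multiplayer normal-form games, by copying an opponent's last action. Their $V$ is the variation of the payoff function, which is at most $2(n-1)$ times the drift used here.

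**Learning against opponents in sequential games.** Regret bounds for extensive-form games grow polynomially with the learner's decision tree (Bai et al., 2022; Pasteris et al., 2026). Other guarantees require the opponent's policy to be revealed (Liu et al., 2022), or assume revealing observations and bounded eluder dimension (Arora, 2026). Nguyen et al. (2026) model a fixed opponent as a mixture over a strategy library, as we do, and prove asymptotic consistency in two-player games. To our knowledge, no earlier bound for arbitrary mixtures is polynomial in $\log|\Pi|$ and independent of the game.

**Imitation and impersonation.** Foster et al. (2024) give horizon-free bounds for cloning an expert from a known class. In our setting that class would be the convex hull of $\Pi$. Loftin et al. (2024) study cooperation with a population, with bounds exponential in the length of the imitated interaction. Closest in spirit is the work of Naor and Rothblum (2006), who bound the time needed to impersonate a party by the entropy of a shared secret. Here the shared secret is the whole population, whose entropy can be exponential in $\ell$. Our lower bound is inspired by key predistribution (Blom, 1984), where short individual keys derive from a quadratically longer master key.

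**Techniques.** We use three existing tools, and reprove the forms we need.

- The conditioning argument behind information-theoretic de Finetti theorems (Raghavendra and Tan, 2012; Brandão and Harrow, 2013; Berta et al., 2023).
- The cut-and-paste and Pythagorean properties of Hellinger distance (Bar-Yossef et al., 2004).
- The minimax conversion of Bayesian information bounds into prior-free algorithms (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). We combine it with fixed-share smoothing (Herbster and Warmuth, 1998).

## 2 Preliminaries

**Notation.** We write $\Delta(S)$ for the distributions on $S$, and $C,c$ for positive absolute constants. Logarithms are natural. Total variation, relative entropy and mutual information are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $I$. The Hellinger distance $D$ is defined by $D^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. Its square is jointly convex, obeys data processing, and is at most $\mathrm{KL}(p\|q)$.

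### 2.1 Sequential games and feedback

We consider a finite extensive-form game with $n\ge3$ seats, chance moves and perfect recall. Payoffs lie in $[-1,1]$ and sum to zero. The learner's seat is uniformly random, which makes the game symmetric. A *pure strategy* $s$ gives a deterministic plan for every seat, and a *strategy* $x$ is a distribution over pure strategies.

After each match the learner sees a *record* $z$. We consider two kinds of records.

**Games with replay.** The information available during play is arbitrary, and the record is the terminal history. It shows the cards dealt and the moves made, but not the opponents' identities or strategies. This covers all perfect-information games, finite-horizon Markov games with observed actions, and any game for which full logs are released.

**Public-move games.** Chance deals hands $\omega\in[d]^n$ from an arbitrary distribution $\mu$, and seat $i$ sees $\omega_i$. Play then proceeds on a public tree, in which the available moves do not depend on the hands. The probabilities of later chance moves may depend on all of $\omega$. The leaf determines the payoffs, and the record consists of the leaf and the learner's own hand. Texas hold'em has this form with $d=1326$, where the board and the showdown are chance moves.

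**A common form.** Suppose the learner uses $x$ in seat $j$ and all others independently use $y$. In both models, the probability of record $z$ factors as $x_j(z)F_j^y(z)$. Here $x_j(z)$ is the probability that the learner's plan makes her moves in $z$, so it is linear in $x$. With $r_j(z)$ the payoff of seat $j$, her expected payoff is

$$u_y(x)=\frac1n\sum_{j=1}^n\sum_z r_j(z)\,x_j(z)F_j^y(z).$$

Her *observation* is $o=(s,j,z)$, where $s\sim x$ is the pure strategy she drew. We denote its law by $P_{x,y}$.

### 2.2 Populations and benchmarks

Let $\Pi$ be a finite class of possibly randomized strategies, and let $\ell\ge\max\{1,\log|\Pi|\}$. For example, $\Pi$ may contain all strategies computed by programs of a given length. A *population* is any $\theta\in\Delta(\Pi)$. We identify it with the strategy that draws a member and follows that member for the whole match.

**Learning protocol.** The learner knows the game, $\Pi$ and $T$. In round $t$, an adversary who knows her algorithm and all earlier events picks a population $\theta_t$. The learner picks $x_t$ without seeing $\theta_t$. She plays one match against $n-1$ independent draws from $\theta_t$, and observes $o_t$. The adversary's only constraint is

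$$\mathbb E\sum_{t<T}\mathrm{TV}(\theta_t,\theta_{t+1})\le V.$$

Some such constraint is necessary, even in normal form (Ge et al., 2024). We abbreviate

$$\Lambda:=\ell+V(\ell+\log 2T).$$

**Top-$\alpha$ share.** For $\alpha\in(0,1]$, the mean payoff of the best $\alpha$ fraction of the population is

$$b_\alpha(\theta):=\max\{u_\theta(\rho):\ \rho\in\Delta(\Pi),\ \alpha\rho\le\theta\}.$$

This benchmark resembles quantile regret (Chaudhuri et al., 2009), except that the quantile is taken under the unknown population. Since the game is zero-sum, $b_\alpha(\theta)\ge b_1(\theta)=u_\theta(\theta)=0$. The learner's *shortfall* is

$$\mathrm{Short}_\alpha(T):=\mathbb E\Big[\frac1T\sum_{t=1}^T\big(b_\alpha(\theta_t)-u_{\theta_t}(x_t)\big)\Big].$$

Thus $\mathrm{Short}_1(T)$ is the shortfall from equal share.

## 3 Insufficiency of No-Regret Learning and Population Estimation

**Insufficiency of no-regret learning.** In normal form, one secures an equal share by competing with the best response. In sequential games this takes exponentially many matches, because the opponents may have a weakness that none of them ever exploits.

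**Proposition 1.** *For every $N\ge2$ there are a three-player perfect-information game and a class with $|\Pi|=2N$ with the following property. For $T\le N/2$, every learner has expected average payoff at most $\max_{\pi\in\Pi}u_\theta(\pi)-1/6$ against some fixed $\theta$.*

**Insufficiency of population estimation.** Even with one move per seat, $\theta$ can be an arbitrary distribution on $|\Pi|$ actions. Estimating it to small constant error in total variation takes $\Omega(|\Pi|)$ samples. An analysis that first learns the population's behavior therefore cannot be polynomial in $\ell$.

**Some feedback is necessary.** Without replays, a large amount of hidden information puts equal share itself out of reach.

**Proposition 2.** *For every $d\ge2$ there are a three-player public-move game with $d$ hands and a class with $|\Pi|=d$ with the following property. For $T\le d/2$, every learner has $\mathrm{Short}_1(T)\ge1/2$ against some fixed $\theta$.*

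## 4 Sufficient Conditions for Equal Share and Beyond

### 4.1 Losing reveals information

Suppose first that the opponents use a common strategy $y$, drawn from a distribution known to the learner. Let $y'$ be an independent copy. We measure how informative a strategy $x$ is by

$$H(x):=\mathbb E\,D^2(P_{x,y},P_{x,y'})=\frac1n\sum_jH_j(x),\qquad H_j(x):=\mathbb E\sum_zx_j\Big(\sqrt{F_j^y}-\sqrt{F_j^{y'}}\Big)^2 .$$

Note that $H$ is linear in $x$.

**Definition.** A game is *$(\alpha,\varepsilon,\lambda)$-informative* if, for every finitely supported random $y\in\Delta(\Pi)$, there is a strategy $x$ such that

$$\mathbb E[b_\alpha(y)-u_y(x)]\le\varepsilon+\lambda H(x).$$

**Proposition 3.** *Let $\alpha,\eta\in(0,1]$.*

*(a) Every game with replay is $(1,0,49)$-informative.*

*(b) Every game with replay is $(\alpha,\,3\eta,\,104/(\alpha\eta))$-informative.*

*(c) Every public-move game with $d$ hands is $(\alpha,\,5\eta,\,416d^2/(\alpha\eta)^2)$-informative.*

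In part (a), the strategy is simply $x=\mathbb Ey$. The difficulty is that the learner only sees matches in which she takes part, and her own mistakes may steer them away from normal play. Random seating resolves this. Matches in which she occupies two different seats can be spliced together to control matches in which she is absent.

### 4.2 From a population to a panel

Applying Proposition 3 with $y=\theta$ would charge the learner for information about all of $\theta$. The next result replaces $\theta$ by an object of small entropy. Put $\kappa_m:=n\ell/m$.

**Proposition 4.** *Let $(\theta,m)\in\Delta(\Pi)\times[T]$ have any distribution. Given $(\theta,m)$, draw a panel $R\sim\theta^{\otimes2nm}$. There is a function $y=y(R)\in\Delta(\Pi)$ such that, for every $\alpha$ and every strategy $x$,*

$$\mathbb E[b_\alpha(\theta)-u_\theta(x)]\le\mathbb E[b_\alpha(y)-u_y(x)]+5\,\mathbb E\sqrt{\kappa_m},\tag{1}$$

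$$H(x)\le4I(R;o)+2\,\mathbb E\kappa_m.\tag{2}$$

*Here $H$ refers to the law of $y$, and $o\sim P_{x,\theta}$ is independent of $R$ given $(\theta,m)$.*

The panel is never observed and its members never play. It need not determine $\theta$. Its role is to make the actual opponents nearly independent of one another once we condition on it.

## 5 Provably Sample-Efficient Algorithms

The learner keeps a distribution $q_t$ on the set of panels $\mathcal R=\bigcup_{m=1}^T\Pi^{2nm}$. In each round she chooses a strategy $x$ and an *update rule* $g$, which maps each observation to a strictly positive distribution $g(\cdot|o)$ on $\mathcal R$. Let $e_m:=5\sqrt{\kappa_m}+2\lambda\kappa_m$, and define

$$\Gamma_q(x,g;\theta,m):=b_\alpha(\theta)-u_\theta(x)-e_m-4\lambda\,\mathbb E_{R\sim\theta^{\otimes2nm},\ o\sim P_{x,\theta}}\log\frac{g(R|o)}{q(R)},$$

where $R$ and $o$ are independent. This objective weighs the loss in one match against the improvement in predicting the panel.

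> **Algorithm 1: Panel tracking** (parameters $\alpha,\lambda$)
>
> Set $q_1(R)\propto2^{-m}|\Pi|^{-2nm}$ for $R\in\Pi^{2nm}$. For $t=1,\dots,T$:
>
> 1. Choose $(x_t,g_t)$ that minimizes $\max_{\theta,m}\Gamma_{q_t}(x,g;\theta,m)$ to within $1/T$.
> 2. Play $x_t$ and observe $o_t$.
> 3. Let $q_{t+1}$ be the law of the following panel. Draw it from $g_t(\cdot|o_t)$, then replace each member independently, with probability $1/(2T)$, by a uniform element of $\Pi$.

### 5.1 Equal share

**Theorem 1.** *In every game with replay, Algorithm 1 with $\alpha=1$ and $\lambda=49$ satisfies*

$$\mathrm{Short}_1(T)\le C\Big(\frac{n^2\ell\Lambda}{T}\Big)^{1/3}.$$

*If all opponents are known to use one fixed, unknown member of $\Pi$, a variant satisfies $\mathrm{Short}_1(T)\le C\ell/T$.*

**Connection to gaming platforms.** Suppose opponents are drawn independently and uniformly from $N$ accounts. After each match, the accounts that played may switch to arbitrary strategies in $\Pi$. Then $V\le nT/N$. Up to logarithmic factors, the shortfall is small once $T\gg n^2\ell^2$ and $N\gg n^3\ell^2$, however those players choose their new strategies.

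### 5.2 Reaching the top of the population

In the next two theorems, $\lambda$ is tuned using $V$.

**Theorem 2.** *In every game with replay and for every $\alpha\in(0,1]$, Algorithm 1 with a suitable $\lambda$ satisfies*

$$\mathrm{Short}_\alpha(T)\le C\Big(\frac{n^2\ell\Lambda}{\alpha^2T}\Big)^{1/4}.$$

**Theorem 3.** *In every public-move game with $d$ hands and for every $\alpha\in(0,1]$, Algorithm 1 with a suitable $\lambda$ satisfies*

$$\mathrm{Short}_\alpha(T)\le C\Big(\frac{n^2d^4\ell\Lambda}{\alpha^4T}\Big)^{1/6}.$$

The learner is never told which opponents are strong. Together with Proposition 1, these results show that she can match any level of play reached by a noticeable fraction of the population, although she cannot in general match the best response.

### 5.3 Matching lower bounds

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\ell\ge1/c$, $1\le T\le e^{c\ell}$ and $V\ge0$. There are a perfect-information game with three moves and a class with $\log|\Pi|\le\ell$ such that every learner has*

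$$\mathrm{Short}_1(T)\ge\frac cn\min\Big\{1,\Big(\frac{\ell^2(1+V)}{T}\Big)^{1/3}\Big\}$$

*against some sequence of populations that is fixed in advance and has drift at most $V$.*

In this range $\Lambda=O(\ell(1+V))$. Hence Theorems 1 and 4 match for each fixed $n$, with no logarithmic gap. The hard game belongs to both feedback models, and $\mathrm{Short}_\alpha\ge\mathrm{Short}_1$. So the quadratic dependence of the number of matches on $\ell$ is also optimal in Theorems 2 and 3.

In the construction, the population holds about $\ell/\varepsilon^2$ secret hash functions, and each member uses one of them to answer challenges. Each member also carries a short sketch that recognizes, with advantage of order $\varepsilon$, the population's answers to her own challenge. A match leaks $O(\varepsilon^3/\ell)$ information about each function, and the function is useless to the learner until $\Omega(\ell)$ has leaked.

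**Computation.** Algorithm 1 is not computationally efficient, and no general algorithm can be if pseudorandom functions exist. To see this, precede the three-player majority vote of Ge et al. (2024) by a public random string. Let all opponents vote for a pseudorandom bit of that string, under a common key. A polynomial-time learner is then in the minority with probability negligibly close to $1/2$. This is the obstruction to efficient impersonation discussed by Naor and Rothblum (2006).

## 6 Conclusion

With replays, the number of matches needed to hold one's own against a population is governed by the square of the description length of a single player. The size of the game and the diversity of the population do not matter. The same quadratic dependence suffices to reach the top of the population, including in games whose private hands stay hidden. We have not determined the optimal dependence on $n$, or the optimal exponents of $\alpha$, $d$ and the accuracy in Theorems 2 and 3. It also remains to identify natural classes for which these guarantees can be achieved in polynomial time.

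## References

- R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.
- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
- A. Bakhtin et al. Mastering the game of no-press Diplomacy via human-regularized reinforcement learning and planning. arXiv, 2022.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- M. Berta, L. Gavalakis, I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.
- R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.
- F. Brandão, A. Harrow. Product-state approximations to quantum ground states. arXiv:1310.0017, 2013.
- N. Brown, T. Sandholm. Superhuman AI for multiplayer poker. Science, 2019.
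- K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NeurIPS, 2009.
- K. Fan. Minimax theorems. PNAS, 1953.
- M. Feldman, A. Kalai, M. Tennenholtz. Playing games without observing payoffs. ICS, 2010.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.
- J. Ge, Y. Wang, W. Li, C. Jin. Securing equal share: A principled approach for learning multiplayer symmetric games. arXiv, 2024.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- J. Li et al. Suphx: Mastering Mahjong with deep reinforcement learning. arXiv, 2020.
- Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. ICML, 2022.
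- R. Loftin, S. Bandyopadhyay, M. M. Çelikok. On the complexity of learning to cooperate with populations of socially rational agents. arXiv:2407.00419, 2024.
- M. Naor, G. Rothblum. Learning to impersonate. ICML, 2006.
- T.-A. Nguyen, G. Seo, X. Wang. Scalable opponent strategy estimation in imperfect-information games. arXiv:2611.40619, 2026.
- S. Pasteris, R. Savani, T. Turocy. Tracking the best strategy in an extensive-form game. arXiv:2608.09501, 2026.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806, 2023.

## A Proofs for Section 3

**Proof of Proposition 1.** Seat 1 says a word in $\{0,\dots,N\}$, and seat 2 accepts or rejects it. On acceptance, seat 3 pays one unit to seat 1. Let $\pi_{w,k}$ say $w$ and accept only $k$, and let $\Pi=\{\pi_{0,k},\pi_{k,k}:k\in[N]\}$. Let all opponents use $\pi_{0,k}$, with $k$ uniform. Then $\pi_{k,k}$ earns $1/3$.

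Fix the learner's randomness and her seats. Until she says $k$, the words she plans for seat 1 form a sequence that does not depend on $k$. So her planned word in round $t$ equals $k$ with probability at most $t/N\le1/2$. She earns nothing in seats 2 and 3, so her expected payoff is at most $1/6$. ∎

**Proof of Proposition 2.** Hands are independent and uniform in $\mathbb Z_d$. The seats in turn announce $a_i\in\mathbb Z_d$, and the vote of seat $i$ is $a_i-\omega_i$. If exactly two votes agree, those seats get $1/2$ each and the third gets $-1$. Otherwise all get zero. A final chance move announces only the payoffs.

Let $\pi_k$ always vote $k$, and let all opponents use $\pi_k$ with $k$ uniform. Their announcements are uniform and independent of $k$. Until the learner votes $k$, she learns only that her earlier votes were wrong. Hence in each round she votes $k$ with probability at most $T/d\le1/2$. She gets $0$ if she does, and $-1$ otherwise. ∎

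## B Proofs for Section 4

A prime denotes the same quantity computed from $y'$, and a bar over a factor denotes its expectation over $y$. We often suppress the argument $z$.

### B.1 Proof of Proposition 3(a)

Suppose that $p,p',q,q'$ are nonnegative vectors whose four pointwise products $pq,p'q,pq',p'q'$ are probability vectors. Then

$$D(pq,p'q')=D(p'q,pq'),\qquad D^2(pq,p'q)+D^2(pq',p'q')\le2D^2(pq,p'q').\tag{3}$$

Both follow from $D^2(P,Q)=2-2\sum\sqrt{PQ}$. The second also uses $q+q'\ge2\sqrt{qq'}$.

Take $x=\bar y$ and write $H_j=H_j(\bar y)$. Fix a seat $j$, and let $k=j+1$ modulo $n$. Put $A=y_j$ and $B=y_k$. Let $G$ be the product of the chance probabilities along $z$ and of the factors $y_i$ with $i\ne j,k$. Then $F:=F_j^y=BG$. Every product of three factors below is the law of the terminal history under some strategy profile, so (3) applies.

Let $\mathcal D(P,Q)=(\mathbb ED^2(P,Q))^{1/2}$, which satisfies the triangle inequality. By definition,

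$$\mathcal D(\bar ABG,\bar AB'G')=\sqrt{H_j},\qquad\mathcal D(A\bar BG,A'\bar BG')=\sqrt{H_k}.$$

**Step 1: matches without the learner.** We have

$$\mathcal D(\bar ABG,\bar A\bar BG)\le\mathcal D(\bar ABG,\bar AB'G)\le\sqrt{H_j}.$$

The first inequality is Jensen's inequality over $y'$. The second is (3) with $p=B$ and $q=\bar AG$, since the two terms on the left of that inequality have equal expectations. In the same way, $\mathcal D(A\bar BG,\bar A\bar BG)\le\sqrt{H_k}$. The identity in (3) now gives

$$\mathcal D(ABG,\bar A\bar BG)=\mathcal D(\bar ABG,A\bar BG)\le\sqrt{H_j}+\sqrt{H_k}.$$

One more triangle inequality yields

$$\mathcal D(AF,\bar AF)\le2\sqrt{H_j}+\sqrt{H_k}.\tag{4}$$

The vector $AF$ is the law of a match in which everyone uses $y$, so $\Delta:=\mathcal D(AF,A'F')$ does not depend on $j$. Passing through $\bar AF$ and $\bar AF'$ gives $\Delta\le5\sqrt{H_j}+2\sqrt{H_k}$. Averaging over $j$, we obtain $\Delta^2\le49H(\bar y)$.

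**Step 2: the loss is at most $\Delta^2$.** Since payoffs sum to zero, $\sum_j\sum_zr_jAF=0$. Also $\mathbb E[(A-A')(F-F')]=2\mathbb E[AF]-2\bar A\bar F$. Therefore

$$-\mathbb Eu_y(\bar y)=\frac1{2n}\sum_j\mathbb E\sum_zr_j\,(A-A')(F-F').$$

The vector $(A-A')(F-F')$ sums to zero over $z$. By the AM–GM inequality, it is pointwise at most $(\sqrt{AF}-\sqrt{A'F'})^2$. Its $\ell_1$ norm is twice the sum of its positive part, and so is at most $2D^2(AF,A'F')$. Hence $-\mathbb Eu_y(\bar y)\le\Delta^2\le49H(\bar y)$. ∎

### B.2 Proof of Proposition 3(b)

For a strategy $v$ and a number $K\ge1$, define

$$p(v,K):=\frac1n\sum_j\mathbb E\sum_zy_jF_j^y\,\mathbf 1\{y_j>Kv_j\}.$$

This is the probability, when everyone uses $y$, that $v$ underweights the play of a random seat by a factor of more than $K$.

**Lemma 1.** *If $p(v,K)\le\delta+9KH(v)$ for some $\delta\ge0$, then for all $\alpha,\eta\in(0,1]$ there is a strategy $x$ with*

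$$\mathbb E[b_\alpha(y)-u_y(x)]\le3\eta+\frac{2\delta}\alpha+\frac{26K}{\alpha\eta}H(x).$$

*Proof.* Let $\rho=\rho(y)$ attain $b_\alpha(y)$, so that $\rho_j\le y_j/\alpha$. Write $F=F_j^y$. Both $\rho_jF$ and $\rho_j\bar F$ are probability vectors, so

$$\mathbb E[u_y(\rho)-u_y(\bar\rho)]=\frac1n\sum_j\mathbb E\sum_zr_j\rho_j(F-\bar F)\le\frac2n\sum_j\mathbb E\sum_z\rho_j(F-\bar F)_+.$$

Put $E=(\sqrt F-\sqrt{\bar F})^2$. By Jensen's inequality, $\mathbb E\sum_zx_jE\le H_j(x)$ for every fixed $x$. We split $\frac1n\sum_j\mathbb E\sum_z\rho_j(F-\bar F)_+$ into three parts.

- Terms with $y_j>Kv_j$ contribute at most $p(v,K)/\alpha$.
- Terms with $y_j\le Kv_j$ and $F>4\bar F$ have $F\le4E$. They contribute at most $4KH(v)/\alpha$.
- On the remaining terms, $(F-\bar F)_+\le3\sqrt{\bar FE}$ and $\rho_j^2\le(K/\alpha)v_j\rho_j$. By Cauchy–Schwarz over the records with $\bar\rho_j>0$, their contribution for seat $j$ is at most

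$$3\Big(\frac K\alpha\,\mathbb E\sum_z\frac{\rho_j}{\bar\rho_j}v_j\bar F\Big)^{1/2}\Big(\mathbb E\sum_z\bar\rho_jE\Big)^{1/2}\le3\sqrt{KH_j(\bar\rho)/\alpha}.$$

Using the hypothesis and $6\sqrt a\le\eta+9a/\eta$, we get

$$\mathbb E[b_\alpha(y)-u_y(\bar\rho)]\le\frac{2\delta}\alpha+\frac{26K}\alpha H(v)+\eta+\frac{9K}{\alpha\eta}H(\bar\rho).$$

Take $x=(1-\eta)\bar\rho+\eta v$. Its expected shortfall is at most $2\eta$ plus $1-\eta$ times the last bound. Since $H(x)=(1-\eta)H(\bar\rho)+\eta H(v)$, the lemma follows. ∎

In a game with replay, take $v=\bar y$ and $K=4$. If $A>4\bar A$, then $A\le4(\sqrt A-\sqrt{\bar A})^2$. So (4) gives

$$p(\bar y,4)\le\frac4n\sum_j\big(2\sqrt{H_j}+\sqrt{H_{j+1}}\big)^2\le36H(\bar y).$$

Lemma 1 with $\delta=0$ proves part (b). ∎

### B.3 Proof of Proposition 3(c)

We construct a strategy $v$ that ignores its own hand and satisfies

$$p(v,K)\le16d^2/K+8KH(v)\qquad\text{for all }K\ge1.\tag{5}$$

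Lemma 1 with $\delta=\alpha\eta$ and $K=16d^2/(\alpha\eta)$ then proves part (c).

**The strategy.** For a node $h$ of the public tree, let $c(\omega,h)$ be the product of the chance probabilities on the path to $h$. Let $y_i(\omega_i,h)$ be the probability that seat $i$'s plan makes its moves on that path. Define

$$\Phi_j(h)=\sum_\omega\mu(\omega)c(\omega,h)\prod_{i\ne j}y_i(\omega_i,h).$$

If seat $j$ uses a strategy $v$ that ignores its hand, then $h$ is reached with probability $v_j(h)\Phi_j(h)$.

The mean $\bar\Phi_j$ equals one at the root and is unchanged by the moves of $j$. At every other internal node, it equals the sum of its values at the children. Its ratios therefore define move probabilities at all nodes not owned by $j$; we choose these arbitrarily where $\bar\Phi_j=0$. For $k\ne j$ we can thus write

$$\bar\Phi_j=v_k^{j}\,w^{jk},$$

where $v_k^j$ is the product of these probabilities over the moves of $k$, and $w^{jk}$ is the product over the moves of neither $j$ nor $k$.

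Let $v$ play the equal mixture of $v_k^{k-1}$ and $v_k^{k+1}$ in seat $k$. For cyclically adjacent seats $j$ and $k$, in either order,

$$\bar\Phi_j\le2v_kw^{jk}.\tag{6}$$

**A stopping argument.** Fix $y$, a seat $j$, and $k=j+1$. Let everyone use $y$. The probability that these two seats hold $(\omega_j,\omega_k)$ and that $h$ is reached equals $ABG$, where $A=y_j(\omega_j,h)$, $B=y_k(\omega_k,h)$ and

$$G=\sum_{(\omega_i)_{i\ne j,k}}\mu(\omega)c(\omega,h)\prod_{i\ne j,k}y_i(\omega_i,h).$$

Note that $BG\le\Phi_j(h)$.

Stop the match at the first node where $A>Kv_j$ or $B>Kv_k$. Consider a stop with $B>Kv_k$. The last move was made by $k$, so $A\le Kv_j$ still holds. There are two cases.

*Case 1: $\Phi_j\le4\bar\Phi_j$ at the stopping node.* By (6), $BG\le8v_kw^{jk}$, and hence $G\le8w^{jk}/K$. For fixed $(\omega_j,\omega_k)$, the product $ABw^{jk}$ is the probability of reaching a node in a random walk down the tree. No stopping node lies below another, so this product sums to at most one over the stopping nodes. Summing over the $d^2$ pairs of hands, this case has probability at most $8d^2/K$.

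*Case 2: $\Phi_j>4\bar\Phi_j$ at the stopping node.* Let $\mathcal E$ be the event that the path visits some node with $\Phi_j>4\bar\Phi_j$. Let $P=v_j\Phi_j$ and $\bar P=v_j\bar\Phi_j$ be the corresponding laws of the leaf. Since $ABG\le Kv_jBG$ at the stopping node, this case has probability at most $KP(\mathcal E)$.

Summing over the first nodes that witness $\mathcal E$ gives $\bar P(\mathcal E)\le P(\mathcal E)/4$. By data processing,

$$P(\mathcal E)\le4D^2(P,\bar P)\le4D^2(v_jF_j^y,v_j\bar F_j).$$

The expectation of the right side is at most $4H_j(v)$.

Stops with $A>Kv_j$ are symmetric. Averaged over $y$, the probability of a stop is therefore at most $16d^2/K+4K(H_j(v)+H_k(v))$. If $y_j>Kv_j$ at the leaf, then a stop has occurred. Averaging over $j$ proves (5). ∎

### B.4 Proof of Proposition 4

Condition on $m$, which is determined by the length of $R$. Extend $R$ to a sequence $\sigma_1,\sigma_2,\dots$ that is i.i.d. from $\theta$, given $\theta$. Let $a_k$ be the conditional entropy of $\sigma_{k+1}$ given $\sigma_1,\dots,\sigma_k$. By exchangeability, $\ell\ge a_0\ge a_1\ge\dots\ge0$.

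Put $W=(m,\sigma_1,\dots,\sigma_k)$ and $y=\mathbb E[\theta|W]$. Let $Q_W=\mathbb E[\theta^{\otimes(n-1)}|W]$ be the conditional law of $n-1$ fresh opponents. The chain rule gives

$$\mathbb E\,\mathrm{KL}\big(Q_W\,\|\,y^{\otimes(n-1)}\big)=\sum_{i=0}^{n-2}(a_k-a_{k+i}).$$

Summed over $nm\le k<2nm$, the right side telescopes to at most $n^2\ell/2$. We can therefore fix $k=k(m)$ in this range such that

$$\mathbb E\,\mathrm{KL}\big(Q_W\,\|\,y^{\otimes(n-1)}\big)\le\kappa_m/2.\tag{7}$$

Both $W$ and $y$ are now functions of $R$.

**Proof of (1).** Let $\tilde u(x)=\mathbb E[u_\theta(x)|W]$. By (7) and Pinsker's inequality,

$$\mathbb E\sup_x|\tilde u(x)-u_y(x)|\le\sqrt{\kappa_m}.\tag{8}$$

The list $W$ contains $m$ disjoint groups of $n-1$ players. Let $\hat u(\pi)$ be the average over these groups of the expected payoff of $\pi$ against the group. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\pi\in\Pi}|\hat u(\pi)-u_\theta(\pi)|\le\sqrt{2\log(2|\Pi|)/m}\le\sqrt{2\kappa_m}.$$

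By Jensen's inequality given $W$, the same bound holds with $\tilde u$ in place of $u_\theta$. Combining these with (8), we get $\mathbb E\max_{\pi\in\Pi}|u_\theta(\pi)-u_y(\pi)|\le4\sqrt{\kappa_m}$.

For fixed $y$, the map $\theta\mapsto\max\{u_y(\rho):\rho\in\Delta(\Pi),\ \alpha\rho\le\theta\}$ is concave. Jensen's inequality given $W$ therefore yields $\mathbb Eb_\alpha(\theta)\le\mathbb Eb_\alpha(y)+4\sqrt{\kappa_m}$. By (8), also $\mathbb Eu_\theta(x)\ge\mathbb Eu_y(x)-\sqrt{\kappa_m}$. Averaging over $m$ proves (1).

**Proof of (2).** Expectations now include $m$. Let $P_W$ be the law of $o$ given $W$, and let $P$ be its unconditional law. The quantity $H(x)$ is twice the variance of the random vector $\sqrt{P_{x,y}}$. Hence

$$H(x)\le2\,\mathbb ED^2(P_{x,y},P)\le4\,\mathbb ED^2(P_{x,y},P_W)+4\,\mathbb ED^2(P_W,P).$$

The first term is at most $2\mathbb E\kappa_m$, by (7) and data processing. The second is at most $4I(W;o)\le4I(R;o)$. ∎

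## C Proofs for Section 5

### C.1 Guarantees for Algorithm 1

**Lemma 2.** *In an $(\alpha,\varepsilon,\lambda)$-informative game, Algorithm 1 satisfies, for every $m\in[T]$,*

$$\mathrm{Short}_\alpha(T)\le\varepsilon+5\sqrt{\kappa_m}+2\lambda\kappa_m+\frac{1+24\lambda nm\Lambda}T.$$

*Proof.* **Step 1: one round.** We claim that for every strictly positive $q$,

$$\inf_{x,g}\max_{\theta,m}\Gamma_q(x,g;\theta,m)\le\varepsilon.\tag{9}$$

Let $\nu$ be a Borel distribution of $(\theta,m)$. Take $y$ from Proposition 4, and take $x$ from the definition of informativeness. Then (1) and (2) give

$$\mathbb E_\nu[b_\alpha(\theta)-u_\theta(x)-e_m]\le\varepsilon+4\lambda I(R;o).$$

Let $g(\cdot|o)$ be $1-\gamma$ times the posterior law of $R$, plus $\gamma q$. Then

$$\mathbb E\log\frac{g(R|o)}{q(R)}\ge\log(1-\gamma)+I(R;o)+\mathrm{KL}(\mathrm{Law}(R)\,\|\,q).$$

Letting $\gamma\to0$ shows that $\inf_{x,g}\mathbb E_\nu\Gamma_q\le\varepsilon$ for every $\nu$.

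We now use the minimax theorem of Fan (1953) in the following form. Let $f(\nu,a)$ be continuous and affine in $\nu$ on a compact convex set. Suppose that for all $a,a'$ and $p\in[0,1]$, some $a''$ satisfies $f(\cdot,a'')\le pf(\cdot,a)+(1-p)f(\cdot,a')$. Then $\inf_a\max_\nu f=\max_\nu\inf_af$.

The distributions $\nu$ form a weakly compact convex set. The function $\Gamma_q$ is continuous in $\theta$, because linear programming duality gives

$$b_\alpha(\theta)=\min_{\beta\in[-1,1]}\Big\{\beta+\frac1\alpha\sum_\pi\theta(\pi)(u_\theta(\pi)-\beta)_+\Big\}.$$

Given $(x,g)$, $(x',g')$ and $p$, put $x''=px+(1-p)x'$. For $o=(s,j,z)$ with $x''(s)>0$, put

$$g''(\cdot|o)=\frac{p\,x(s)\,g(\cdot|o)+(1-p)\,x'(s)\,g'(\cdot|o)}{x''(s)},$$

and put $g''(\cdot|o)=q$ otherwise. The probability $P_{x,\theta}(o)$ is $x(s)$ times a factor that does not depend on $x$. So concavity of the logarithm shows that $(x'',g'')$ has the required property. This proves (9).

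**Step 2: summing over rounds.** Fix $m$, put $M=2nm$, and set $\theta_{T+1}=\theta_T$. Define

$$\Psi_t=\mathbb E_{R\sim\theta_t^{\otimes M}}\log\frac1{q_t(R)}\ge0.$$

Then $\Psi_1\le M\ell+m$. The smoothing step has two consequences for $R\in\Pi^M$.

- We have $q_{t+1}(R)\ge(1-\frac1{2T})^Mg_t(R|o_t)\ge e^{-M/T}g_t(R|o_t)$.
- Changing one member of $R$ changes $\log q_{t+1}(R)$ by at most $\ell+\log2T$. This is because the smoothing kernel for one member has entries between $1/(2T|\Pi|)$ and $1$.

Couple $\theta_t$ and $\theta_{t+1}$ optimally in each coordinate. On every sample path, we obtain

$$\mathbb E_{R\sim\theta_t^{\otimes M}}\log\frac{g_t(R|o_t)}{q_t(R)}\le\Psi_t-\Psi_{t+1}+\frac MT+M(\ell+\log2T)\,\mathrm{TV}(\theta_t,\theta_{t+1}).$$

The expected sum of the right sides is at most $M\ell+m+M+MV(\ell+\log2T)\le3M\Lambda$.

Given the past and $\theta_t$, the observation $o_t$ has law $P_{x_t,\theta_t}$. By (9), $\Gamma_{q_t}(x_t,g_t;\theta_t,m)\le\varepsilon+1/T$. Taking expectations and averaging over $t$ proves the lemma. ∎

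**Proof of Theorem 1.** Let $\eta=(n^2\ell\Lambda/T)^{1/3}$. The claim is trivial if $\eta>1$. Otherwise take $m=\lceil n\ell/\eta^2\rceil$, which is at most both $T$ and $2n\ell/\eta^2$. Then $\kappa_m\le\eta^2$, $nm\Lambda/T\le2\eta$ and $1/T\le\eta$. Lemma 2 and Proposition 3(a) give $\mathrm{Short}_1(T)\le C\eta$.

For a single fixed opponent strategy $\pi$, restrict $\theta$ to point masses and use $R=y=\pi$. Take $q_1$ uniform, and omit both $e_m$ and the smoothing. Inequalities (1) and (2) then hold without their $\kappa_m$ terms, so Step 1 is unchanged. The sum in Step 2 telescopes to at most $\ell$, which gives $\mathrm{Short}_1(T)\le(1+196\ell)/T$. ∎

**Proof of Theorems 2 and 3.** Put $\lambda=104/(\alpha\eta)$ for Theorem 2, and $\lambda=416d^2/(\alpha\eta)^2$ for Theorem 3. Define $\eta$ by the equation $T=n^2\ell\Lambda\lambda^2/\eta^2$. In each case, $\eta$ is a constant multiple of the claimed rate, and we may assume $\eta\le1$.

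Take $m=\lceil n\ell\lambda/\eta\rceil\le T$. Then $\kappa_m\le\eta/\lambda\le\eta^2$, $\lambda nm\Lambda/T\le2\eta$ and $1/T\le\eta$. Lemma 2 and Proposition 3(b) or (c) give $\mathrm{Short}_\alpha(T)\le C\eta$. ∎

### C.2 Proof of Theorem 4

Notation introduced in this subsection is local to it.

**Parameters.** Let $L$ be the largest power of two with $2^{5L}\le e^\ell$, so that $L\ge\ell/7$. Split the rounds into at most $\lfloor V\rfloor+1$ blocks, each of length at most $T_0=\lceil T/(\lfloor V\rfloor+1)\rceil$. Let $w\ge1$ be the smallest power of two with $w^3\ge120T_0/L^2$. Put

$$\varepsilon=1/w,\qquad M=Lw^2,\qquad\beta=\varepsilon^3/L.$$

If $c$ is small enough, then $L$ is large and $w^3\le T\le2^{L/32}$. Consequently,

$$2Lw\le2^L,\qquad3T_0\le2^{L/4},\qquad60Lw^3\le2^{L/16}.\tag{10}$$

If $w>1$, then $w^3<960T_0/L^2$ and $2\le T_0\le4T/(1+V)$. In all cases, therefore,

$$\varepsilon=\Omega\big(\min\{1,(\ell^2(1+V)/T)^{1/3}\}\big).$$

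We draw an independent random population for each block, so the drift is at most $V$. It suffices to show that in every round the learner's expected payoff is at most $-\varepsilon/(20n)$. Some fixed sequence of populations then does at least as well for the adversary. From now on we consider one block, and treat earlier blocks as part of the learner's internal randomness.

**The game.** Let $\mathcal A=[L]\times\mathbb F_2^{\log_2w}\times\{\pm1\}$, which has $2Lw$ elements. There are three public moves.

1. The *challenger* announces $\xi\in\mathbb F_{2^L}$.
2. The *responder* announces an answer $a\in\mathcal A$.
3. The challenger announces a verdict in $\{\pm1\}$.

The responder's payoff is the verdict, and a third seat, the *payer*, receives its negative. The challenger and all other seats receive zero.

**The class.** A *key* is a function $f:\mathbb F_{2^L}\to\mathcal A$, obtained by keeping $\log_2|\mathcal A|$ fixed bits of an affine function over $\mathbb F_{2^L}$. Keys are indexed by the $2^{2L}$ affine functions. For a uniform key, the values $f(\xi)$ are uniform and pairwise independent. So for every function $\varphi(\xi,u)$, a variance computation gives

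$$\mathbb E_f\big|\mathbb E_\xi\varphi(\xi,f(\xi))-\mathbb E_{\xi,u}\varphi(\xi,u)\big|\le2^{-L/2}\|\varphi\|_\infty,\tag{11}$$

where $\xi$ and $u\in\mathcal A$ are uniform.

For $i\in[L]$ and $\eta\in\mathbb F_2^{\log_2w}$, define

$$\psi_{i,\eta}(i',v,s)=\mathbf 1\{i=i'\}\,s\,(-1)^{\langle\eta,v\rangle}.$$

A strategy in $\Pi$ is indexed by $(f,\xi,\eta,\zeta)$, with $\zeta\in\{\pm1\}^L$.

- As responder to a challenge $\xi'$, it answers $f(\xi')$ with probability $1/2$, and uniformly at random otherwise.
- As challenger, it announces $\xi$. On the answer $a=(i,v,s)$, it gives the verdict $\zeta_i\psi_{i,\eta}(a)$.

Thus $|\Pi|\le2^{5L}\le e^\ell$.

**The population.** Draw independent uniform keys $f_1,\dots,f_M$. A random member has $f$ uniform in this list, and has independent uniform $\xi$ and $\eta$. Given these, its signs $\zeta_i$ are independent, with means

$$\tfrac12\sin\Big(\varepsilon\sum_{k=1}^M\psi_{i,\eta}(f_k(\xi))\Big).$$

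Given a random member's challenge $\xi$ and an answer $a=(i,v,s)$, the mean verdict is $G(a;f_1(\xi),\dots,f_M(\xi))$, where

$$G(a;u_1,\dots,u_M)=\tfrac12\,\mathbb E_\eta\Big[\psi_{i,\eta}(a)\sin\Big(\varepsilon\sum_k\psi_{i,\eta}(u_k)\Big)\Big]\in[-\tfrac12,\tfrac12].$$

**Step 1: members earn at least $\varepsilon/10$ as responders.** Averaged over the keys, the values $u_k=f_k(\xi)$ are independent and uniform. A uniform answer earns zero, since $G$ is odd in $s$.

Now consider the answer $u_1=(i,v,s)$. For $k\ge2$, the variables $\psi_{i,\eta}(u_k)$ are independent, symmetric, and nonzero with probability $1/L$. The addition formula for the sine gives

$$\mathbb E\,G(u_1;u_1,\dots,u_M)=\frac{\sin\varepsilon}2\Big(1-\frac{1-\cos\varepsilon}L\Big)^{M-1}\ge\frac{\sin\varepsilon}2\Big(1-\frac{M\varepsilon^2}{2L}\Big)=\frac{\sin\varepsilon}4.$$

A member therefore earns at least $(\sin\varepsilon)/8\ge\varepsilon/10$. In particular, the learner's expected payoff as payer is at most $-\varepsilon/10$.

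**Step 2: each match leaks little about one key.** Fix $k$. Condition on the other keys and on the learner's internal randomness, so that she is deterministic. Write $f=f_k$. Let $\mathbb P_f$ be the law of the seats and transcripts in the block.

Define a reference law $\mathbb P_0$, which does not depend on $f$, by two changes to the opponents. Responders use a fresh uniform answer in place of $f(\xi)$. Verdicts have mean $G_0$, obtained by omitting term $k$ from the sum in $G$.

Let $p_f$ and $p_0$ be the two laws of an opponent's answer to any given challenge. We have $p_0\ge1/(4Lw)$ and $p_f-p_0=(\delta_{f(\xi)}-\mathrm{Unif})/(2M)$. Hence

$$\chi^2(p_f\|p_0)\le Lw/M^2=\beta,\qquad p_f\le3p_0.\tag{12}$$

When $f(\xi)=u$, the $\chi^2$ divergence between the two laws of a verdict is

$$X(\xi,a,u)=\frac{(G-G_0)^2}{1-G_0^2}\le\frac43(G-G_0)^2\le\frac13,$$

since $|G-G_0|\le\varepsilon/2$.

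We next bound the mean of $X$ over a uniform $u=(i',v',s')$, for fixed $\xi$ and $a=(i,v,s)$. If $i'\ne i$, then $G=G_0$. Otherwise put $S_\eta=\varepsilon\sum_{k'\ne k}\psi_{i,\eta}(f_{k'}(\xi))$. Then

$$G-G_0=\frac s2\Big(s'\sin\varepsilon\ \mathbb E_\eta\big[(-1)^{\langle\eta,v+v'\rangle}\cos S_\eta\big]-(1-\cos\varepsilon)\,\mathbb E_\eta\big[(-1)^{\langle\eta,v\rangle}\sin S_\eta\big]\Big).$$

After squaring, the cross term vanishes on averaging over $s'$. By Parseval's identity, the square of the first expectation has mean at most $1/w$ over $v'$. Therefore

$$\mathbb E_uX(\xi,a,u)\le\frac1{3L}\Big(\frac{\varepsilon^2}w+\frac{\varepsilon^4}4\Big)\le\frac{5\beta}{12}.\tag{13}$$

Let $\chi_t(f)$ be the $\chi^2$ divergence between $\mathbb P_f$ and $\mathbb P_0$ in round $t$, given the earlier rounds. It is the average over the learner's seat of the following contributions.

- If she is the challenger, the contribution is at most $\beta$, whichever challenge she chooses.
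- If she is the responder, with answer rule $a(\cdot)$, it is $\mathbb E_\xi X(\xi,a(\xi),f(\xi))$.
- In any other seat, it is at most $\beta+9\,\mathbb E_\xi\mathbb E_{a\sim p_0}X(\xi,a,f(\xi))$, by (12).

By (13), there is a function $\varphi_t$, determined by the earlier rounds and not by $f$, such that

$$\chi_t(f)\le\beta+\mathbb E_\xi\varphi_t(\xi,f(\xi)),\qquad0\le\varphi_t\le3,\qquad\mathbb E_{\xi,u}\varphi_t(\xi,u)\le4\beta.\tag{14}$$

**Step 3: the key stays hidden throughout the block.** Let $Z_t(f)$ be the likelihood ratio $d\mathbb P_f/d\mathbb P_0$ of the first $t$ rounds. Let $\tau$ be the first $t$ with $Z_t(f)>2^{L/8}$. Put

$$J_t=\mathbb E_f\mathbb E_{\mathbb P_f}Z_{\min(t,\tau)}(f),\qquad Y_t(f)=\mathbf 1\{\tau\ge t\}Z_{t-1}(f)^2\le2^{L/4}.$$

Then $J_0=1$. A change of measure gives

$$J_t-J_{t-1}=\mathbb E_{\mathbb P_0}\mathbb E_f[Y_t(f)\chi_t(f)],\qquad\mathbb E_{\mathbb P_0}\mathbb E_fY_t(f)\le J_{t-1}.$$

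In these expressions $f$ is uniform and independent of the history. We may therefore apply (11) and (14) for each fixed history, which yields

$$J_t\le(1+5\beta)J_{t-1}+3\cdot2^{-L/4}.$$

By the choice of $w$, we have $5\beta T_0\le L/24\le(L/16)\log2$. Together with (10), this gives $J_{T_0}\le2\cdot2^{L/16}$. By Markov's inequality, under the true joint law of key and history,

$$\Pr(\tau\le T_0)\le2\cdot2^{-L/16}.\tag{15}$$

**Step 4: the learner earns at most $\varepsilon/20$ as responder.** In round $t$, her expected payoff in this seat is

$$\mathbb E\,G(a(\xi);f_1(\xi),\dots,f_M(\xi)).$$

Here $\xi$ is a fresh uniform challenge, and $a(\cdot)$ is determined by the earlier rounds and her randomness. Replace $f_1(\xi),\dots,f_M(\xi)$ one at a time by fresh independent uniform values $u_1,\dots,u_M$, without changing the law of the earlier rounds.

For replacement $k$, condition as in Step 2, and also on $u_1,\dots,u_{k-1}$. The change in expectation has the form

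$$\mathbb E_{\mathbb P_0}\mathbb E_f\Big[Z_{t-1}(f)\big(\mathbb E_\xi\varphi(\xi,f(\xi))-\mathbb E_{\xi,u}\varphi(\xi,u)\big)\Big],$$

where $\varphi$ is determined by the history and $|\varphi|\le1/2$. By (11), the part with $\tau\ge t$ is at most $2^{L/8}2^{-L/2}$ in absolute value. By (15), the remaining part is at most $2\cdot2^{-L/16}$. So all $M$ replacements together change the expectation by at most $3M2^{-L/16}$, which is at most $\varepsilon/20$ by (10).

After the replacements the expectation is zero, because flipping the signs of all the $u_k$ negates $G$ and preserves their law.

The learner is the responder with probability $1/n$ and the payer with probability $1/n$, and she earns zero otherwise. By Steps 1 and 4, her expected payoff in each round is at most

$$\frac1n\Big(\frac\varepsilon{20}-\frac\varepsilon{10}\Big)=-\frac{\varepsilon}{20n}.\qquad∎$$
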